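# Sharp Risk Bounds for Large Stepsize Federated Learning on Separable Logistic Regression: A Threshold at Global Stepsize 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Federated Averaging (`FedAvg`) for multinomial logistic regression on linearly separable data, with arbitrary stepsizes and unequal numbers of local steps. The known bounds on its average risk grow polynomially with the number of local steps. We prove that the growth is only logarithmic for every global stepsize $\eta_g<4/3$ and every local stepsize. For every $\eta_g>4/3$, linear growth is unavoidable. For two classes and each fixed $\eta_g\ne4/3$, our upper and lower bounds agree up to constant factors, provided the margin is small, the horizon is long enough, and each device takes at least two steps. We also prove an $\mathcal O(1/R)$ last-iterate rate with no condition on device heterogeneity.

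## I. Introduction

In federated learning, devices save communication by taking several gradient steps between aggregations [4]. Classical guarantees compensate by shrinking the stepsize as the number of local steps grows.

Logistic regression on separable data needs no such compensation. Wu, Bartlett, Telgarsky and Yu [3] gave convergence rates for gradient descent with any constant stepsize, and the length of its unstable phase has since been studied closely [5]–[8]. Crawshaw, Woodworth and Liu [2] extended [3] to local steps, for two classes, identical step counts and global stepsize one. Wong, Wai and Yau [1] then allowed any number of classes, any global stepsize and unequal step counts.

In both federated results, the bound on the average risk deteriorates polynomially as devices do more local work. This raises the question:

> *How much can local steps increase the average risk of* `FedAvg`, *and how does the answer depend on the global stepsize?*

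Our contributions are as follows.

- We prove an upper bound for all stepsizes and step counts. It implies the main bound of [1] up to an absolute constant. For $\eta_g<4/3$, it replaces polynomial growth in the step counts by logarithmic growth.
- We prove matching lower bounds. They show that $4/3$ is the exact threshold and that the logarithmic factors are necessary.
- We prove last-iterate convergence without the assumption in [1] that the step counts are nearly equal. The worst-case rate is set by the slowest device.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\mathbf e_k$ for the standard basis vectors, and $x_+=\max\{x,0\}$.

## II. Problem Setup and FedAvg Algorithm

Device $i\in\{1,\dots,m\}$ holds $n_i$ samples $(\mathbf x_{i,j},y_{i,j})\in\mathbb R^d\times\{1,\dots,K\}$. Put $n=\sum_in_i$ and $p_i=n_i/n$. For $\mathbf W\in\mathbb R^{K\times d}$ with rows $\mathbf w_k^\top$, define
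$$
\ell_{i,j}(\mathbf W)=-\log\frac{\exp(\mathbf w_{y_{i,j}}^\top\mathbf x_{i,j})}{\sum_k\exp(\mathbf w_k^\top\mathbf x_{i,j})},\qquad
\mathcal L_i=\frac1{n_i}\sum_j\ell_{i,j},\qquad
\mathcal L=\sum_ip_i\mathcal L_i .
$$

**Algorithm 1 (`FedAvg`).** Fix $\mathbf W^{(0)}$, stepsizes $\eta_l,\eta_g>0$ and step counts $T_i\ge1$. For $r=0,1,\dots$:

1. Device $i$ sets $\mathbf D^{(r)}_{i,0}=\mathbf W^{(r)}$ and computes $\mathbf D^{(r)}_{i,t+1}=\mathbf D^{(r)}_{i,t}-\eta_l\nabla\mathcal L_i(\mathbf D^{(r)}_{i,t})$ for $0\le t<T_i$.
2. It sends $\Delta_i^{(r)}=\mathbf D^{(r)}_{i,T_i}-\mathbf W^{(r)}$.
3. The server forms $\Delta^{(r)}=\sum_ip_i\Delta_i^{(r)}$ and sets $\mathbf W^{(r+1)}=\mathbf W^{(r)}+\eta_g\Delta^{(r)}$.

Write $\bar\eta=\eta_g\eta_l$, $T_{\rm avg}=\sum_ip_iT_i$, $T_{\min}=\min_iT_i$ and $T_{\max}=\max_iT_i$.

Earlier work suggests two candidates for the critical global stepsize. Jhunjhunwala, Wang and Joshi [9] view local training as an approximate projection, and exact projections can be over-relaxed by any factor below $2$ [11]. For smooth convex losses and identically distributed data, the analysis of Khaled et al. [10] has a stepsize condition involving $1+(\eta_g-1)_+T$. That factor is free of the step count $T$ only for $\eta_g\le1$. We will see that the threshold in our setting lies strictly between these values.

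Our assumptions are those of [1].

**Assumption 1 (Bounded features).** $\|\mathbf x_{i,j}\|\le1$ for all $i,j$.

**Assumption 2 (Separability).** For some $\gamma>0$ and some $\mathbf W_\star$ with $\|\mathbf W_\star\|\le1$, we have $(\mathbf w_{\star,y_{i,j}}-\mathbf w_{\star,k})^\top\mathbf x_{i,j}\ge\gamma$ for all $i,j$ and $k\neq y_{i,j}$.

Together they force $\gamma\le\sqrt2$.

## III. Large Stepsize Convergence Analysis

For a horizon $R\ge1$, define
$$
\lambda=\log\big(e+(K-1)\gamma^2\bar\eta RT_{\rm avg}\big),\qquad
h=\begin{cases}\eta_l,&\eta_g\le1,\\[2pt]
\min\Big\{\bar\eta T_{\rm avg},\dfrac{2\eta_l}{4-3\eta_g}\Big\},&1<\eta_g<4/3,\\[6pt]
\bar\eta T_{\rm avg},&\eta_g\ge4/3,\end{cases}
$$
and
$$
\Lambda=\gamma\|\mathbf W^{(0)}\|+\lambda+h,\qquad
\mathcal B(x)=\frac1{\gamma^2R}\Big(\frac{x^2}{\bar\eta T_{\min}}+\frac x{\eta_g}\Big).
$$

**Theorem 3.** *Under Assumptions 1 and 2, for all $\eta_g,\eta_l>0$, all step counts and all $R\ge1$,*
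$$
\frac1R\sum_{r=0}^{R-1}\mathcal L(\mathbf W^{(r)})\le48\,\mathcal B(\Lambda),\qquad
\|\mathbf W^{(R)}\|\le\frac{9\Lambda}\gamma. \tag{1}
$$
*If $\eta_l\le4$ and $\eta_g\le4/3$, the same bounds hold with $h=2\eta_l$.*

The main theorem of [1] bounds the average risk by
$$
\frac{\|\mathbf W^{(0)}\|^2}{\bar\eta RT_{\min}}+\frac{2\big(1+\log^2((K-1)\gamma^2\bar\eta RT_{\rm avg})+\bar\eta^2T_{\rm avg}^2+\eta_l^4T_{\max}^4\big)}{\bar\eta\gamma^2RT_{\min}}. \tag{2}
$$
Since $h\le\eta_l+\bar\eta T_{\rm avg}$ and $2\Lambda/\eta_g\le(\Lambda^2+\eta_l^2T_{\min}^2)/(\bar\eta T_{\min})$, bound (1) implies (2) up to an absolute constant. The term $\eta_l^4T_{\max}^4$ is removed for every $\eta_g$. The term $\bar\eta^2T_{\rm avg}^2$ is removed for $\eta_g<4/3$.

For example, take $K=2$, $\eta_l=1$, $T_i=T$, $\mathbf W^{(0)}=0$ and a fixed $\eta_g$. The bounds on $\sum_{r<R}\mathcal L(\mathbf W^{(r)})$ have the following orders.

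| Result | Global stepsize | Bound |
|---|---|---|
| [2] | $\eta_g=1$ | $(T^2+\lambda^2)/\gamma^4$ |
| [1] | any | $(T^3+\lambda^2/T)/\gamma^2$ |
| Theorem 3 | $\eta_g\le4/3$ | $(\lambda+\lambda^2/T)/\gamma^2$ |
| Theorem 3 | $\eta_g>4/3$ | $(T+\lambda^2/T)/\gamma^2$ |

The next theorem shows that the risk bound in (1) is sharp.

**Theorem 4.** *For each $\eta_g>0$ there is a constant $C$, absolute if $\eta_g\le4/3$ and depending only on $\eta_g$ otherwise, with the following property. Let $0<\gamma\le1/C$ and $\eta_l>0$, and let $2\le T_-\le T_+$ and $R$ be integers. Put $\mu=\log(e+\gamma^2\bar\eta RT_+)$ and $\nu=\mu+\eta_l$, and suppose that*
$$
\gamma^3\eta_gR\min\{1,\eta_lT_-\}\ge C\mu. \tag{3}
$$
*Call an instance admissible if it satisfies Assumptions 1 and 2 with $K=2$, $d\le6$, $m\le3$, $T_{\min}=T_-$, $T_{\max}=T_+\le2T_{\rm avg}$ and $\|\mathbf W^{(0)}\|\le C\nu$.*

*(i) Some admissible instance has $\frac1R\sum_{r<R}\mathcal L(\mathbf W^{(r)})\ge\mathcal B(\nu)/C$.*

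*(ii) If $\eta_g>4/3$ and $R\ge CT_+/\gamma^2$, some admissible instance has $\frac1R\sum_{r<R}\mathcal L(\mathbf W^{(r)})\ge\mathcal B(\nu+\bar\eta T_+)/C$.*

Admissible instances satisfy $\Lambda\le2\nu+h$. For every $\eta_g\ne4/3$, the two theorems therefore match up to a factor depending only on $\eta_g$. They also match at $\eta_g=4/3$ when $\eta_l\le4$. This is a worst-case statement: the instance, including its sample size, may depend on $R$.

We next turn to the last iterate. Unequal step counts reweight the objective [12], so we work with
$$
\widetilde{\mathcal L}=\sum_ip_iT_i\mathcal L_i,\qquad
\varepsilon_\star=\min\Big\{\frac{T_{\min}}{2n},\ \frac1{16\bar\eta},\ \frac{\gamma\min_ip_i}{48\eta_l}\Big\}.
$$

**Theorem 5.** *Under Assumptions 1 and 2, let the stepsizes and step counts be arbitrary, and suppose $R\ge96\Lambda/(\bar\eta\gamma^2\varepsilon_\star)$. Then there is $s<R$ such that $\widetilde{\mathcal L}(\mathbf W^{(r)})$ is decreasing for $r\ge s$, and*
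$$
\mathcal L(\mathbf W^{(r)})\le\frac{\widetilde{\mathcal L}(\mathbf W^{(r)})}{T_{\min}}\le\frac8{\bar\eta\gamma^2T_{\min}(r-s)}\qquad\text{for all }r>s. \tag{4}
$$

The hypothesis holds for all large $R$, because $\Lambda$ is logarithmic in $R$. The last-iterate bound of [1] requires $\max_i|T_i/T_{\rm avg}-1|\le\gamma/(20\sqrt K)$. Under that condition $T_{\min}\ge0.95\,T_{\rm avg}$, so (4) recovers its rate. Our monotonicity claim concerns $\widetilde{\mathcal L}$, whereas that of [1] concerns $\mathcal L$. Remark 11 shows that $T_{\min}$ cannot be replaced by $T_{\rm avg}$ in general.

### A. Proof of Theorem 3

Let $g_{i,j}=1-e^{-\ell_{i,j}}\in(0,1)$ and $\mathcal G_i=\frac1{n_i}\sum_jg_{i,j}$. Say that $\mathbf Z$ has *unit margin* on device $i$ if its rows satisfy $(\mathbf z_{y_{i,j}}-\mathbf z_k)^\top\mathbf x_{i,j}\ge1$ for all $j$ and $k\ne y_{i,j}$. The matrix $\mathbf W_\star/\gamma$ has unit margin on every device. The following standard facts (cf. [1], [3]) are proved in Appendix A.

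**Lemma 6.** *Let $\mathbf Z$ have unit margin on device $i$, and let $\alpha\ge0$.*

*(i) $\mathcal L_i(\alpha\mathbf Z)\le(K-1)e^{-\alpha}$ and $\langle\nabla\mathcal L_i,\mathbf Z\rangle\le-\mathcal G_i$.*

*(ii) $\|\nabla\mathcal L_i\|\le\sqrt2\,\mathcal G_i$ and $\|\nabla^2\mathcal L_i\|_{\rm op}\le\min\{2\mathcal G_i,1/2\}$.*

*(iii) $\mathcal G_i(\mathbf W+\mathbf H)\le e^{\sqrt2\|\mathbf H\|}\mathcal G_i(\mathbf W)$.*

*(iv) $g_{i,j}\le\ell_{i,j}$, and $\ell_{i,j}\le2g_{i,j}$ wherever $g_{i,j}\le1/2$.*

The next lemma collects what we need about a local run. Part (i) is the split comparator inequality of [3]. It was applied to local runs in [2], where it gives a logarithmic norm bound for $\eta_g=1$.

**Lemma 7.** *Let $\mathbf D_0,\dots,\mathbf D_T$ be generated by $T\ge1$ gradient steps of size $\eta_l$ on $\mathcal L_i$. Put $S=\eta_l\sum_{t<T}\mathcal L_i(\mathbf D_t)$ and $P=\eta_l\sum_{t<T}\mathcal G_i(\mathbf D_t)$.*

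*(i) If $\mathbf V=\mathbf V'+\kappa\mathbf Z$, where $\kappa\ge0$ and $\mathbf Z$ has unit margin on device $i$, then*
$$
\|\mathbf D_T-\mathbf V\|^2-\|\mathbf D_0-\mathbf V\|^2\le2\eta_lT\mathcal L_i(\mathbf V')-2S-2(\kappa-\eta_l)P .
$$

*(ii) $\mathcal L_i(\mathbf D_0)\le S/(\eta_lT)+2P$.*

*(iii) Some matrix $\mathbf B$ satisfies $\eta_lT\mathcal L_i(\mathbf B)\le S$ and $\|\mathbf D_T-\mathbf B\|^2\le2\eta_lP$.*

*Proof.* Convexity and Lemma 6(i),(ii) give
$$
\|\mathbf D_{t+1}-\mathbf V\|^2-\|\mathbf D_t-\mathbf V\|^2\le2\eta_l\big[\mathcal L_i(\mathbf V')-\mathcal L_i(\mathbf D_t)-(\kappa-\eta_l)\mathcal G_i(\mathbf D_t)\big]. \tag{5}
$$
Summing proves (i).

Convexity also gives $\mathcal L_i(\mathbf D_{t+1})\ge\mathcal L_i(\mathbf D_t)-2\eta_l\mathcal G_i(\mathbf D_t)$. Hence $\mathcal L_i(\mathbf D_0)\le\mathcal L_i(\mathbf D_t)+2P$ for every $t$, and averaging proves (ii).

For (iii), let $\mathbf B=\mathbf D_s$ minimize $\mathcal L_i$ among $\mathbf D_0,\dots,\mathbf D_{T-1}$. Sum (5) over $s\le t<T$ with $\mathbf V'=\mathbf B$ and $\kappa=0$. ∎

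Let $S_r$ and $P_r$ be the $p_i$-weighted averages of $S$ and $P$ over the devices in round $r$. Set
$$
\kappa=h+\Lambda,\qquad \mathbf U=\frac{\lambda+\kappa}\gamma\mathbf W_\star,\qquad \mathbf X_r=\mathbf W^{(r)}-\mathbf U,\qquad \epsilon=\eta_lT_{\rm avg}(K-1)e^{-\lambda}.
$$
Then $\|\mathbf U\|,\|\mathbf X_0\|\le2\Lambda/\gamma$ and $\eta_gR\epsilon\le1/\gamma^2$. We will prove
$$
\|\mathbf X_R\|^2+2\eta_g\sum_{r<R}(S_r+\Lambda P_r)\le8\big(\|\mathbf X_0\|^2+2\eta_gR\epsilon\big)\le\frac{48\Lambda^2}{\gamma^2}. \tag{6}
$$
This implies both bounds in (1), since Lemma 7(ii) gives $\mathcal L(\mathbf W^{(r)})\le S_r/(\eta_lT_{\min})+2P_r$.

*Case 1: $\eta_g\le1$, or $\eta_g>1$ and $h=\bar\eta T_{\rm avg}$.* Apply Lemma 7(i) with $\mathbf V'=\lambda\mathbf W_\star/\gamma$ and $\mathbf V=\mathbf U$, and average over devices. For every $\eta_g$ this gives
$$
\sum_ip_i\|\mathbf X_r+\Delta_i^{(r)}\|^2+2S_r+2(\kappa-\eta_l)P_r\le\|\mathbf X_r\|^2+2\epsilon. \tag{7}
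$$
Since $\|\Delta^{(r)}\|^2\le\sum_ip_i\|\Delta_i^{(r)}\|^2$, it follows that
$$
\|\mathbf X_{r+1}\|^2-\|\mathbf X_r\|^2\le2\eta_g\big[\epsilon-S_r-(\kappa-\eta_l)P_r\big]+\eta_g(\eta_g-1)\|\Delta^{(r)}\|^2 .
$$
We have $\|\Delta^{(r)}\|^2\le2P_r^2\le2\eta_lT_{\rm avg}P_r$ and $\eta_l+(\eta_g-1)_+\eta_lT_{\rm avg}\le h$. The right side is therefore at most $2\eta_g(\epsilon-S_r-\Lambda P_r)$. Summing proves (6).

*Case 2: $1<\eta_g<4/3$ and $h=2\eta_l/(4-3\eta_g)$.* Each device now receives its own comparator, built from its previous local run. Define
$$
\omega=\frac{\eta_g}{4-\eta_g},\qquad\delta=1-2\omega,\qquad
H_r=(\eta_g-1)\|\Delta^{(r)}\|^2+\sum_ip_i\|\Delta_i^{(r)}-\Delta^{(r)}\|^2 .
$$
The condition $\eta_g<4/3$ is exactly $\delta>0$. The choice of $\omega$ gives the identity
$$
2\omega\sum_ip_i\|\Delta_i^{(r)}\|^2-(1-\omega)\eta_g\|\Delta^{(r)}\|^2=2\omega H_r. \tag{8}
$$

Fix $r\ge1$. Let $\mathbf B_i$ be given by Lemma 7(iii) for round $r-1$, and put $\mathbf E_i=\mathbf D^{(r-1)}_{i,T_i}-\mathbf B_i$. Apply Lemma 7(i) in round $r$ with
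$$
\mathbf V_i'=(1-\omega)\lambda\mathbf W_\star/\gamma+\omega\mathbf B_i,\qquad \mathbf V_i=(1-\omega)\mathbf U+\omega\mathbf B_i .
$$
Bounding $\mathcal L_i(\mathbf V_i')$ by convexity and averaging, we obtain
$$
\sum_ip_i\Big(\|\Delta_i^{(r)}\|^2+2\langle\Delta_i^{(r)},\mathbf W^{(r)}-\mathbf V_i\rangle\Big)\le2(1-\omega)\epsilon+2\omega S_{r-1}-2S_r-2\big((1-\omega)\kappa-\eta_l\big)P_r. \tag{9}
$$
Now decompose
$$
\mathbf W^{(r)}-\mathbf V_i=(1-\omega)\mathbf X_r+\omega\big(\eta_g\Delta^{(r-1)}-\Delta_i^{(r-1)}\big)+\omega\mathbf E_i .
$$
The three resulting inner products satisfy
$$
\begin{aligned}
2\langle\Delta^{(r)},\mathbf X_r\rangle&=\eta_g^{-1}\big(\|\mathbf X_{r+1}\|^2-\|\mathbf X_r\|^2\big)-\eta_g\|\Delta^{(r)}\|^2,\\
2\sum_ip_i\langle\Delta_i^{(r)},\eta_g\Delta^{(r-1)}-\Delta_i^{(r-1)}\rangle&\ge-H_r-H_{r-1},\\
2\omega\sum_ip_i\langle\Delta_i^{(r)},\mathbf E_i\rangle&\ge-\delta\sum_ip_i\|\Delta_i^{(r)}\|^2-\frac{2\omega^2\eta_l}\delta P_{r-1}.
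\end{aligned}
$$
For the second line, split each $\Delta_i$ into its mean and its deviation, and apply Young's inequality to each part. The third line uses Young's inequality and Lemma 7(iii).

By (8), the left side of (9) is thus at least
$$
\frac{1-\omega}{\eta_g}\big(\|\mathbf X_{r+1}\|^2-\|\mathbf X_r\|^2\big)+\omega(H_r-H_{r-1})-\frac{2\omega^2\eta_l}\delta P_{r-1}.
$$
Introduce the potential
$$
\Phi_r=\|\mathbf X_r\|^2+\frac{\eta_g\omega}{1-\omega}\Big(H_{r-1}+2S_{r-1}+\frac{2\omega\eta_l}\delta P_{r-1}\Big).
$$
Rearranging gives, for $r\ge1$,
$$
\Phi_{r+1}-\Phi_r\le2\eta_g\big[\epsilon-S_r-(\kappa-h')P_r\big],\qquad
h'=\frac{\eta_l(1+\omega^2/\delta)}{1-\omega}=\eta_l\frac{4-2\eta_g}{4-3\eta_g}\le h. \tag{10}
$$

It remains to treat round $0$. Let $Q=\|\mathbf X_0\|^2+2\epsilon$. By (7),
$$
\|\mathbf X_0+\Delta^{(0)}\|^2+\sum_ip_i\|\Delta_i^{(0)}-\Delta^{(0)}\|^2+2S_0+2(\kappa-\eta_l)P_0\le Q .
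$$
Hence $\|\Delta^{(0)}\|\le2\sqrt Q$ and $\|\mathbf X_1\|\le(2\eta_g-1)\sqrt Q$. The coefficient of $P_0$ in $\Phi_1$ is at most $2\eta_g(h-\eta_l)$, and $\omega/(1-\omega)\le1$. Therefore
$$
\Phi_1+2\eta_g(S_0+\Lambda P_0)\le\big[(2\eta_g-1)^2+4\eta_g(\eta_g-1)+2\eta_g\big]Q\le8Q .
$$
Adding (10) for $1\le r<R$ and using $\Phi_R\ge\|\mathbf X_R\|^2$ proves (6).

Finally, let $\eta_l\le4$ and $h=2\eta_l$. Case 1 still covers $\eta_g\le1$. Since $\mathcal L_i$ is $1/2$-smooth, local losses do not increase, and Lemma 7(iii) holds with $\mathbf B=\mathbf D_T$. Then $\mathbf E_i=0$. Case 2 goes through for all $1<\eta_g\le4/3$ with the terms containing $1/\delta$ deleted and with $h'=\eta_l/(1-\omega)\le2\eta_l$. ∎

**Remark 8.** The factor $1+(\eta_g-1)_+T_{\rm avg}$ in Case 1 arises as in [10]. Using an earlier iterate as a comparator is familiar from last-iterate analyses [13]. Case 2 does this across rounds and separately for each device, which carries the logarithmic bound past $\eta_g=1$.

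### B. Proof of Theorem 4

We describe binary data by *points* $\mathbf z$ with $\|\mathbf z\|\le\sqrt2$. A point stands for the feature $\mathbf z/\sqrt2$ with label $1$, or equivalently $-\mathbf z/\sqrt2$ with label $2$. The isometry $\mathbf w\mapsto[\mathbf w^\top;-\mathbf w^\top]/\sqrt2$ turns Algorithm 1 into `FedAvg` on the losses $\log(1+e^{-\mathbf w^\top\mathbf z})$, with the same stepsizes. Assumption 2 becomes $\mathbf w_\star^\top\mathbf z\ge\gamma$ with $\|\mathbf w_\star\|\le1$. Rational weights are realized by repeating points.

For $C$ large, (3) implies
$$
R\ge4,\qquad \eta_g\gamma^2R>2,\qquad \mu\ge\max\{3,\ \log(1+\eta_lT_+/\gamma)\}. \tag{11}
$$
Part (i) is proved in Appendix B. For part (ii), we construct data on which local training sends a coordinate $b$ to nearly $-b/2$. The server then multiplies $b$ by nearly $1-3\eta_g/2$, which is below $-1$ exactly when $\eta_g>4/3$.

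**Lemma 9.** *For every $\varepsilon>0$ there are finitely many unit vectors $\mathbf u_j\in\mathbb R^4$, positive rationals $\pi_j$ summing to one, a time $\tau>0$, and a concave, nondecreasing, piecewise linear function $\psi:[0,\infty)\to[0,3/2]$ with the following properties. Put $f(\mathbf v)=\sum_j\pi_j(-\mathbf u_j^\top\mathbf v)_+$.*

*(i) $\psi(0)=0$, and $\psi(t)=\psi(\tau)>3/2-\varepsilon$ for $t\ge\tau$.*

*(ii) Some $\bar{\mathbf v}$ satisfies $\mathbf u_j^\top\bar{\mathbf v}\ge1$ for all $j$.*

*(iii) For each $b\ne0$ there is a piecewise linear path $\mathbf v^\circ$ with $\mathbf v^\circ(0)=b\mathbf e_1$, $-\dot{\mathbf v}^\circ\in\partial f(\mathbf v^\circ)$ almost everywhere, and $\mathbf e_1^\top\mathbf v^\circ(t)=b-b\psi(t/|b|)$. For $t\ge\tau|b|$, the path is constant and $f(\mathbf v^\circ(t))=0$.*

The next lemma transfers this behavior to discrete logistic steps. Put $\theta=\eta_lT_+$, so that $\theta e^{-\mu}\le1$ by (11).

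**Lemma 10.** *There is $C_1\ge1$, depending only on the objects in Lemma 9, such that the following holds for $M\ge C_1$ and $2\gamma\le1/M$. Let a device hold the points $(2\gamma,\mathbf u_j)$ with weights $\pi_j$. Let it take $T_+$ steps from $(a,b\mathbf e_1)$, where*
$$
|b|\ge M\nu,\qquad0\le2\gamma a\le|b|/M. \tag{12}
$$
*With $P$ as in Lemma 7, it ends at $(a+2\gamma P,\mathbf v)$, where*
$$
\|\mathbf v-b\mathbf e_1\|\le P\le C_1|b|,\qquad
\big|\mathbf e_1^\top\mathbf v-b+b\psi(\theta/|b|)\big|\le C_1|b|/\sqrt M .
$$

These lemmas are proved in Appendices C and D. Fix $\eta_g>4/3$, and choose $\varepsilon$ so that $\sigma:=\eta_g\psi(\tau)-1>1$. All constants in the rest of this subsection depend only on $\eta_g$.

*Step 1: the amplitude map.* Let $F(x)=\eta_gx\psi(1/x)-x$ for $x>0$. This function is concave, satisfies $F(x)\le\sigma x$, and equals $\sigma x$ on $(0,1/\tau]$. Moreover, $F(x)+x$ is nondecreasing and bounded. Hence $F$ has a unique positive fixed point $x_\star>1/\tau$, and $F(x)<x$ for $x>x_\star$.

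For $x\le x_\star$ we have
$$
x\le F(x)\le\min\{\sigma x,\,2x_\star-x\}\le\frac{2\sigma}{1+\sigma}x_\star .
$$
For $x\ge x_\star$ we have $F(x)\ge2x_\star-x$. Choose $\bar x$ strictly between $\frac{2\sigma}{1+\sigma}x_\star$ and $2x_\star$. Then $F>0$ on $(0,\bar x]$ and $\sup_{(0,\bar x]}F<\bar x$.

Choose $\underline x\in(0,1]$ with $2\underline x\le\min_{[1/\tau,\bar x]}F$, and put $\sigma'=(1+\sigma)/2$. Below we take $M$ large, and then $C$ large in terms of $M$.

*Step 2: the instance.* If $\theta<M\nu/\underline x$, part (ii) follows from part (i). Assume otherwise, and put $a_\star=\underline x\theta/(2M\gamma)$. Choose a rational $p$ with
$$
a_\star/8\le\bar\eta pT_-R\le a_\star/4 .
$$
Since $a_\star\le\theta/\gamma$ and $R\ge T_+/\gamma^2$, we have $\bar\eta pT_-\le\gamma\eta_l$ and $p\le\gamma\le1/M$.

Use coordinates $(a,\mathbf v,c)\in\mathbb R\times\mathbb R^4\times\mathbb R$, and let $\mathbf J=\mathrm{diag}(1,-1,-1,-1)$. The devices are as follows.

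| Device | Points | Share of data | Steps |
|---|---|---|---|
| 1 | $(2\gamma,\mathbf u_j,0)$ with weights $\pi_j$ | $(1-p)/2$ | $T_+$ |
| 2 | $(2\gamma,\mathbf J\mathbf u_j,0)$ with weights $\pi_j$ | $(1-p)/2$ | $T_+$ |
| 3 | $(-1,\mathbf 0,1)$ | $p$ | $T_-$ |

The vector $(1/2,\mathbf 0,3/4)$ has norm below one and margin at least $\gamma$. Start from $(0,M\nu\mathbf e_1,0)$. This instance is admissible.

The runs of devices 1 and 2 are mirror images under $\mathbf J$. The server iterate therefore keeps the form $(a_r,b_r\mathbf e_1,c_r)$. Let $P^{(r)}$ and $\mathbf v^{(r)}$ be the quantities $P$ and $\mathbf v$ for device 1 in round $r$. Then
$$
\begin{aligned}
a_{r+1}&=a_r+2\gamma\eta_g(1-p)P^{(r)}-\xi_r,\\
b_{r+1}&=b_r+\eta_g(1-p)\big(\mathbf e_1^\top\mathbf v^{(r)}-b_r\big),\\
c_{r+1}&=c_r+\xi_r,
\end{aligned}
$$
where the contribution of device 3 satisfies $0\le\xi_r\le\bar\eta pT_-$.

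*Step 3: one round.* Put $x_r=|b_r|/\theta$, so that $x_0\le\underline x$. Call round $r$ *regular* if $x_r\le\bar x$ and $(a_r,b_r)$ satisfies (12). In a regular round, Lemma 10 gives
$$
b_{r+1}/\theta=-\operatorname{sign}(b_r)F(x_r)+\mathcal O(x_r/\sqrt M).
$$
By Step 1, for $M$ large the sign of $b_r$ flips and
$$
\min\{\sigma'x_r,\underline x\}\le x_{r+1}\le\bar x. \tag{13}
$$
The sign flip implies $\eta_g(1-p)P^{(r)}\ge|b_{r+1}-b_r|\ge|b_r|$. Also $\xi_r\le\gamma\eta_l\le\gamma|b_r|$. Hence
$$
\gamma|b_r|\le a_{r+1}-a_r\le2\gamma\eta_gC_1|b_r|. \tag{14}
$$

*Step 4: the oscillation persists.* Let $r_1$ be the first round with $a_r>a_\star$. We show by induction that every $r<r_1$ is regular. Round $0$ is regular. If all rounds before $r$ are regular, then (13) and (14) give $x_0\le x_r\le\bar x$ and $a_r\ge0$. It remains to bound $a_r$.

If $x_r\ge\underline x$, then $2\gamma a_r\le2\gamma a_\star\le|b_r|/M$. If $x_r<\underline x$, then (13) shows that the amplitude grew by a factor of at least $\sigma'$ in every earlier round. Summing (14) gives
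$$
2\gamma a_r\le\frac{4\gamma^2\eta_gC_1}{\sigma'-1}|b_r|\le\frac{|b_r|}M
$$
for $C$ large. This completes the induction.

Since $x_0\ge1/T_+$, every round $r<r_1$ with $r\ge\log T_+/\log\sigma'$ has $x_r\ge\underline x$. Each such round increases $a_r$ by at least $\gamma\underline x\theta$. Thus
$$
r_1\le\frac{\log T_+}{\log\sigma'}+\frac1{\gamma^2}+2\le\frac R2 .
$$

*Step 5: the loss of the slow device.* Devices 1 and 2 never decrease $a_r$, and $\sum_{r<R}\xi_r\le a_\star/4$. For $r_1\le r<R$, the margin $c_r-a_r$ of device 3 is therefore at most $-a_\star/2$. It follows that
$$
\frac1R\sum_{r<R}\mathcal L(\mathbf W^{(r)})\ge\frac{pa_\star}4\ge\frac{a_\star^2}{32\bar\eta T_-R}=\frac{\underline x^2}{128M^2}\cdot\frac{\theta^2}{\bar\eta\gamma^2RT_-}.
$$
Finally, $\mathcal B(\theta)\le2\theta^2/(\bar\eta\gamma^2RT_-)$ and $\nu+\bar\eta T_+\le(1+\eta_g)\theta$. This proves part (ii). ∎

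### C. Proof of Theorem 5

We follow the perturbed descent argument of [1], [2], applied to $\widetilde{\mathcal L}$. Let $\widetilde{\mathcal G}=\sum_ip_iT_i\mathcal G_i\le\widetilde{\mathcal L}$. By Lemma 6,
$$
\gamma\widetilde{\mathcal G}\le\|\nabla\widetilde{\mathcal L}\|\le\sqrt2\,\widetilde{\mathcal G},\qquad\text{and}\qquad \widetilde{\mathcal L}\le2\widetilde{\mathcal G}\ \text{ wherever }\widetilde{\mathcal G}\le\varepsilon_\star. \tag{15}
$$
The last claim holds because $g_{i,j}\le n\widetilde{\mathcal G}/T_{\min}\le1/2$ there.

*Entering the stable phase.* By (6), some $s<R$ has $P_s\le24\Lambda/(\eta_g\gamma^2R)\le\eta_l\varepsilon_\star/4$. In that round every device has $P\le\gamma/192$, and its iterates stay within $\sqrt2P$ of $\mathbf W^{(s)}$. Lemma 6(iii) gives $\mathcal G_i(\mathbf W^{(s)})\le2\mathcal G_i(\mathbf D_{i,t}^{(s)})$. Hence $\eta_l\widetilde{\mathcal G}(\mathbf W^{(s)})\le2P_s$, and (15) yields $\widetilde{\mathcal L}(\mathbf W^{(s)})\le\varepsilon_\star$.

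*Descent.* Suppose $\widetilde{\mathcal L}(\mathbf W^{(r)})\le\varepsilon_\star$. Functions without an argument are now evaluated at $\mathbf W^{(r)}$. Put $\vartheta_i=\eta_lT_i\mathcal G_i\le\gamma/48$.

On the ball of radius $2\sqrt2\vartheta_i$ around $\mathbf W^{(r)}$, Lemma 6 bounds the gradient of $\mathcal L_i$ by $2\sqrt2\,\mathcal G_i$ and its Hessian by $4\mathcal G_i$. By induction on $t$, the local run stays in this ball. Consequently
$$
\|\nabla\mathcal L_i(\mathbf D^{(r)}_{i,t})-\nabla\mathcal L_i\|\le8\sqrt2\,\vartheta_i\mathcal G_i\le\gamma\mathcal G_i/4 .
$$
Thus $\mathbf W^{(r+1)}-\mathbf W^{(r)}=-\bar\eta(\nabla\widetilde{\mathcal L}+\mathbf E)$ with $\|\mathbf E\|\le\gamma\widetilde{\mathcal G}/4\le\|\nabla\widetilde{\mathcal L}\|/4$.

This step has length at most $\frac54\sqrt2\,\bar\eta\widetilde{\mathcal G}\le\frac{5\sqrt2}{64}$, so the Hessian of $\widetilde{\mathcal L}$ along it is at most $4\widetilde{\mathcal G}$. Taylor's theorem and (15) give
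$$
\widetilde{\mathcal L}(\mathbf W^{(r+1)})\le\widetilde{\mathcal L}-\bar\eta\Big(\frac34-\frac{25}8\bar\eta\widetilde{\mathcal G}\Big)\|\nabla\widetilde{\mathcal L}\|^2\le\widetilde{\mathcal L}-\frac{\bar\eta\gamma^2}8\widetilde{\mathcal L}^2 .
$$
By induction this holds for all $r\ge s$. Hence $1/\widetilde{\mathcal L}$ grows by at least $\bar\eta\gamma^2/8$ per round, which proves (4). ∎

**Remark 11.** For $\gamma\le1$, give two devices equal shares and the points $\sqrt2\gamma\mathbf e_1$ and $\sqrt2\gamma\mathbf e_2$, respectively. Put $q=\bar\eta\gamma^2T_{\min}$. The margin $\alpha_r$ of the slower device tends to infinity and obeys $\alpha_{r+1}\le\alpha_r+qe^{-\alpha_r}$. Hence $\limsup_r e^{\alpha_r}/r\le q$, and
$$
\liminf_{r\to\infty}r\,\mathcal L(\mathbf W^{(r)})\ge\frac1{2\bar\eta\gamma^2T_{\min}},
$$
however large $T_{\rm avg}$ is. This agrees with the experiment on hard sample placement in [1].

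## IV. Conclusion

The worst-case cost of local steps changes from logarithmic to linear at global stepsize $4/3$. Three questions remain open. Our bounds do not match when $\eta_g=4/3$ and $\eta_l$ is large. The lower bounds do not address the factor $K-1$ inside the logarithm. The instance above the threshold starts from a nonzero point of norm $\mathcal O(\nu)$, and we have not shown the same behavior from $\mathbf W^{(0)}=0$.

## Appendix A. Proof of Lemma 6

It suffices to treat one sample $(\mathbf x,y)$. Let $\mathbf A_k=(\mathbf e_y-\mathbf e_k)\mathbf x^\top$, so that $\mathbf A_y=0$ and $\|\mathbf A_k-\mathbf A_{k'}\|\le\sqrt2$. Let $\hat y_k$ be the softmax probabilities, and put $\Sigma=\sum_{k\ne y}e^{-\langle\mathbf A_k,\mathbf W\rangle}$. Then
$$
\ell=\log(1+\Sigma),\qquad g=\frac\Sigma{1+\Sigma}=\sum_{k\ne y}\hat y_k,\qquad\nabla\ell=-\sum_{k\ne y}\hat y_k\mathbf A_k .
$$
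These formulas give (i) and the gradient bound in (ii).

The Hessian form at $\mathbf H$ is the variance of $\langle\mathbf A_k,\mathbf H\rangle$ under $\hat y$. It is at most the second moment, hence at most $2g\|\mathbf H\|^2$. It is also at most a quarter of the squared range, hence at most $\|\mathbf H\|^2/2$.

Adding $\mathbf H$ multiplies $\Sigma$ by at most $e^{\sqrt2\|\mathbf H\|}$, which gives (iii). Part (iv) follows from $g\le-\log(1-g)\le g/(1-g)$. ∎

## Appendix B. Proof of Theorem 4(i)

We may assume $\gamma\le1/8$.

*Case 1: $\eta_l\le48\mu$.* We use the standard nearly opposite unit vectors $\mathbf z_1=(\gamma,\sqrt{1-\gamma^2})$ and $\mathbf z_2=(\gamma,-\sqrt{1-\gamma^2})$. Device 1 holds $\mathbf z_1$ and takes $T_+$ steps. Device 2 holds $\mathbf z_2$, takes $T_-$ steps, and has a rational share $p\in[\bar p/2,\bar p]$, where
$$
\bar p=\frac{\mu}{2^{14}\eta_g\gamma^2R\min\{\eta_lT_-,\mu\}} .
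$$
By (3), $\bar p\le1/2$. Start from $\mathbf 0$.

Let $\varphi_T(\alpha)$ be the total increase after $T$ iterations of $\alpha\mapsto\alpha+\eta_l/(1+e^\alpha)$. Then
$$
\varphi_T(\alpha)\le\min\big\{\eta_lT,\ (-\alpha)_++\log(1+\eta_lT)+\eta_l+1\big\}. \tag{16}
$$
Indeed, steps begun below $\log(1+\eta_lT)$ end at most $\eta_l$ above that level, and every other step adds at most $1/T$. Distinguishing whether the run reaches $\mu/2$, we also obtain
$$
\varphi_T(\alpha)\ge\min\{\mu/4,\ \eta_lTe^{-\mu/2}/2\}\qquad\text{for }\alpha\le\mu/4. \tag{17}
$$

Write $\mathbf w^{(r)}=s_r\mathbf z_1+s'_r\mathbf z_2$ and $\rho=1-2\gamma^2\ge1/2$. The two margins are $\alpha_r=s_r-\rho s'_r$ and $\alpha'_r=s'_r-\rho s_r$. In round $r$, the coefficient $s_r$ increases by $\eta_g(1-p)\varphi_{T_+}(\alpha_r)$, and $s'_r$ increases by $\eta_gp\,\varphi_{T_-}(\alpha'_r)$.

Suppose, for a contradiction, that $\frac1R\sum_{r<R}(-\alpha'_r)_+\le\mu/64$. By (11) and (16), for all $r\le R$,
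$$
s'_r\le51\,\eta_gpR\min\{\eta_lT_-,\mu\}\le\frac\mu{256\gamma^2}.
$$
Hence $\alpha'_r+\rho\alpha_r=(1-\rho^2)s'_r\le\mu/64$. The average of $(\alpha_r)_+$ is then at most $\mu/16$, so at least $3R/4$ of the rounds $r<R$ have $\alpha_r\le\mu/4$.

At the last such round, $s_r=\alpha_r+\rho s'_r\le\mu/(8\gamma^2)$. At least $R/2$ such rounds precede it, so (17) gives
$$
s_r\ge\min\Big\{\frac{\eta_gR\mu}{16},\ \frac{(e^\mu-e)e^{-\mu/2}}{8\gamma^2}\Big\}>\frac\mu{8\gamma^2},
$$
where the last inequality uses (11). This is a contradiction.

The loss of device 2 is at least $(-\alpha'_r)_+$. The average risk therefore exceeds $p\mu/64$. Since $\nu\le49\mu$, this is at least an absolute constant times $\mathcal B(\nu)$.

*Case 2: $\eta_l>48\mu$.* Take two devices with equal shares and step counts $T_+$ and $T_-$. The first holds the two points $(\gamma,\frac12,\pm1)$, and the second holds $(\gamma,-\frac12,\pm1)$. Write $\mathbf w=\frac{\eta_l}2\widehat{\mathbf w}$, and start from $\widehat{\mathbf w}=(0,0,-\frac14)$.

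We compare the run with its perceptron limit (cf. [8], [16]), in which a local step adds each misclassified local point to $\widehat{\mathbf w}$. Let $N=\lfloor1/(64\eta_g\gamma^2)\rfloor<R$, so that $\eta_gN+1\le1/(32\gamma^2)$.

Ignore the first coordinate for a moment. On either device, the two margins in the perceptron run are successively
$$
(-\tfrac14,\tfrac14),\qquad(1,-\tfrac12),\qquad(\tfrac14,\tfrac34),
$$
and the run then stops moving. The two displacements are $(2\gamma,\pm1,0)$. The server iterate in round $r$ is thus $(2\gamma\eta_gr,0,-\frac14)$. For $r\le N$, the first coordinate adds at most $2\gamma^2(\eta_gN+1)\le1/16$ to any margin, so this description is valid throughout these rounds.

As long as the true run is within $1/24$ of the perceptron run, its rescaled margins have the same signs and have magnitude at least $1/8$. Each true local step then differs from the perceptron step by at most $3e^{-\eta_l/16}\le3(\gamma/T_+)^3$, by (11). The accumulated difference is at most
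$$
(\eta_gN+1)T_+\cdot3(\gamma/T_+)^3\le3\gamma/32<1/24 .
$$
By induction, the comparison holds through round $N$.

In each of these rounds, half the data have unscaled margin at most $-\eta_l/16$ at the server iterate. The average risk is therefore at least
$$
\frac{(N+1)\eta_l}{32R}\ge\frac{\eta_l}{2^{11}\eta_g\gamma^2R}\ge2^{-13}\mathcal B(\nu),
$$
where we used $\nu\le2\eta_l$ and $T_-\ge2$. ∎

## Appendix C. Proof of Lemma 9

Gradient orbits of convex functions can spiral [14], and a reflection can be performed by a half turn through an extra dimension, as in [15]. We construct two such half turns that do not interfere with each other.

*A half turn in the plane.* Let $N\ge3$, $\phi_j=j\pi/N$ and $\mathbf n_j=(-\sin\phi_j,\cos\phi_j)$. Let $\rho_1,\dots,\rho_N$ be proportional to $\beta,\dots,\beta^N$ and sum to $1/2$, where $\beta>0$ is a small rational. Define
$$
f_0(\mathbf y)=\sum_{j=1}^N\rho_j(-\mathbf n_j^\top\mathbf y)_+ .
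$$
This function vanishes on the half-line $\{(y,0):y\le0\}$. On the sector of polar angles $[\phi_{j-1},\phi_j]$, the vector $\mathbf d_j=\sum_{k\ge j}\rho_k\mathbf n_k$ is a negative subgradient.

As $\beta\to0$, we have $\mathbf d_j/\rho_j\to\mathbf n_j$. For small $\beta$, motion along $\mathbf d_j$ from the ray of angle $\phi_{j-1}$ therefore reaches the ray of angle $\phi_j$. It multiplies the norm by a factor tending to $\cos(\pi/N)$.

Concatenating these segments gives a subgradient flow $\mathbf y(t)$ from $(1,0)$ to a point $(-\varrho,0)$, where it stops. Taking $N$ large and then $\beta$ small ensures $1-\varepsilon<\varrho\le1$.

Put $\chi(t)=1-y_1(t)\in[0,2]$. On the $j$th segment its slope is $\sum_{k\ge j}\rho_k\sin\phi_k$, which is nonnegative and nonincreasing in $j$. Thus $\chi$ is concave and nondecreasing, with final value $1+\varrho$.

*Two half turns in $\mathbb R^4$.* Let $s=\sqrt3/2$, $\mathbf q_\pm=(\pm s,\frac12,0,0)$, $\mathbf k_+=\mathbf e_3$ and $\mathbf k_-=\mathbf e_4$. Take the $2N$ unit vectors $-\sin\phi_j\,\mathbf q_\pm+\cos\phi_j\,\mathbf k_\pm$, each with weight $\rho_j$. Then
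$$
f=f_++f_-,\qquad f_\pm(\mathbf v)=f_0(\mathbf q_\pm^\top\mathbf v,\ \mathbf k_\pm^\top\mathbf v).
$$
Define
$$
\mathbf v_\pm(t)=\pm\mathbf e_1-s\chi(t/s)\,\mathbf q_\pm+s\,y_2(t/s)\,\mathbf k_\pm .
$$
The coordinates of $\mathbf v_\pm(t)$ along $(\mathbf q_\pm,\mathbf k_\pm)$ are $s\,\mathbf y(t/s)$. By homogeneity, $\mathbf v_\pm$ is a subgradient flow of $f_\pm$.

Since $\mathbf q_+^\top\mathbf q_-=-1/2$, its coordinates along $(\mathbf q_\mp,\mathbf k_\mp)$ are $(-s+s\chi(t/s)/2,\ 0)$. The first entry is nonpositive because $\chi\le2$. Hence $f_\mp$ stays at its minimum along the path, and $\mathbf v_\pm$ is a subgradient flow of $f$.

We have $\mathbf e_1^\top\mathbf v_\pm(t)=\pm(1-\psi(t))$ with $\psi(t)=\frac34\chi(t/s)$. Let $\tau$ be the time at which $\mathbf v_\pm$ stops. This proves (i), and (iii) follows with $\mathbf v^\circ(t)=|b|\,\mathbf v_{\operatorname{sign}b}(t/|b|)$.

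For (ii), take $\bar{\mathbf v}=-A\mathbf e_2-\mathbf e_3-\mathbf e_4$. Its margins are $\frac A2\sin\phi_j-\cos\phi_j$. They equal $1$ for $j=N$ and exceed $1$ for $j<N$ when $A$ is large. ∎

## Appendix D. Proof of Lemma 10

Implied constants here depend only on the objects in Lemma 9. Write the local iterates as $(a_t,\mathbf v_t)$. The form of the points shows that $a_t$ increases from $a$ to $a+2\gamma P$, and that $\|\mathbf v_{T_+}-b\mathbf e_1\|\le P$. The vector $\mathbf Z=(0,\bar{\mathbf v})$ has unit margin on this device.

*Total movement.* Apply Lemma 7(i) with $\mathbf V'=(a,|b|\bar{\mathbf v})$ and $\kappa=2|b|$. All margins of $\mathbf V'$ are at least $|b|\ge\mu$, and $\theta e^{-\mu}\le1$. Since $\kappa-\eta_l\ge|b|$,
$$
2|b|P\le\big\|b\mathbf e_1-3|b|\bar{\mathbf v}\big\|^2+2 .
$$
Thus $P\le C_1|b|$ for $C_1$ large. Consequently $0\le2\gamma a_t\le2|b|/M$ throughout the run.

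*Tracking the flow.* We have $\mathbf v_{t+1}=\mathbf v_t-\eta_l\mathbf g_t$, where $\mathbf g_t$ is the gradient at $\mathbf v_t$ of the convex function
$$
\mathbf v\mapsto\sum_j\pi_j\log\big(1+e^{-2\gamma a_t-\mathbf u_j^\top\mathbf v}\big).
$$
This function and $f$ are $1$-Lipschitz, and they differ by at most $\log2+2\gamma a_t\le3|b|/M$.

Let $\widehat{\mathbf v}(s)$ interpolate the iterates linearly, with $\widehat{\mathbf v}(\eta_lt)=\mathbf v_t$. For almost every $s\in(\eta_lt,\eta_l(t+1))$, the two subgradient inequalities give
$$
\begin{aligned}
\frac12\frac d{ds}\|\widehat{\mathbf v}-\mathbf v^\circ\|^2
&=\langle\mathbf g_t,\mathbf v^\circ-\widehat{\mathbf v}\rangle+\langle-\dot{\mathbf v}^\circ,\widehat{\mathbf v}-\mathbf v^\circ\rangle\\
&\le\Big[f(\mathbf v^\circ)-f(\mathbf v_t)+\frac{6|b|}M+\eta_l\Big]+\big[f(\widehat{\mathbf v})-f(\mathbf v^\circ)\big]\le\frac{8|b|}M .
\end{aligned}
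$$
Let $t_0=\min\{T_+,\lceil\tau|b|/\eta_l\rceil\}$. Then $\eta_lt_0\le(\tau+1)|b|$, so
$$
\|\mathbf v_{t_0}-\mathbf v^\circ(\eta_lt_0)\|\le4\sqrt{\tau+1}\,|b|/\sqrt M .
$$
If $t_0=T_+$, the claim follows from Lemma 9(iii).

*After the flow stops.* If $t_0<T_+$, then $\mathbf v^\infty:=\mathbf v^\circ(\eta_lt_0)=\mathbf v^\circ(\theta)$ satisfies $\mathbf u_j^\top\mathbf v^\infty\ge0$ for all $j$. Apply Lemma 7(i) to the remaining steps, with $\mathbf V'=(a_{t_0},\mathbf v^\infty+\mu\bar{\mathbf v})$ and $\kappa=\eta_l$. This gives
$$
\|\mathbf v_{T_+}-\mathbf v^\infty-\nu\bar{\mathbf v}\|^2\le\|\mathbf v_{t_0}-\mathbf v^\infty-\nu\bar{\mathbf v}\|^2+2 .
$$
Since $1\le\nu\le|b|/M$, we conclude that $\|\mathbf v_{T_+}-\mathbf v^\circ(\theta)\|=\mathcal O(|b|/\sqrt M)$. Lemma 9(iii) finishes the proof. ∎
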